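# Kurtosis Warps Latent Bandits: The small-noise limit of mean-contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent bandits learn a patient representation by predicting which historical patient produced each observation. With Gaussian latent noise, the optimal features recover the latent state up to an affine map. We determine how far this guarantee extends in a neighborhood of the Gaussian. Consider a smooth, light-tailed product population $\pi$, many patients with unlimited records, and noise with zero skewness whose standardized density is within a small dimension-dependent relative error of the Gaussian density. As the noise variance vanishes, every globally optimal feature extractor converges, up to an affine map, to the coordinatewise warp with derivative $\pi_j^{\kappa/(\kappa+2)}$, where $\kappa$ is the excess kurtosis. Affine recovery therefore survives in the limit exactly when $\kappa=0$. For every such noise with $\kappa\ne0$, we construct a two-armed problem on which context-greedy decisions with any affine reward model have regret at least $T/10$, for all horizons $T$ polynomial in the inverse noise level. In one dimension and among smooth feature extractors, the same law holds far from the Gaussian, with exponents $3/5$ for Laplace noise and $-3/2$ for uniform noise.

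## 1 Introduction

A single patient can try only a few treatments, so personalized decisions must draw on the records of others. Latent bandits do this through a model of the hidden state that distinguishes patients (Maillard & Mannor, 2014; Hong et al., 2020).

Balcıoğlu et al. (2026) show how to learn such a model. Their *mean-contrastive* objective trains a softmax classifier to match observations to patients. When observations fluctuate around the hidden state with Gaussian noise, the optimal features invert the emission function up to an affine map (their Theorem 3.3). A greedy algorithm using these features then has constant regret (their Theorem 3.5).

Noise is never exactly Gaussian. Balcıoğlu et al. also try Laplace and uniform noise, and liken the effect to a change in the noise level (their Appendix E.6). It is natural to expect that the shape of the noise stops mattering when the noise is small, since each observation then nearly reveals the state. *Does mean-contrastive learning recover the latent state when the noise is nearly Gaussian and nearly absent?* In general it does not, and its error has a closed form.

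**Contributions.** (1) For unskewed noise close to Gaussian and smooth product populations, we find the small-noise limit of the global optimum over all measurable feature extractors, in every dimension (Theorem 3.2). (2) We show that the resulting bias can cost a fixed amount of regret per round, however small the nonzero kurtosis is (Theorem 3.3). (3) For a scalar latent state and smooth feature extractors, we derive the same law for a broad class of noise distributions, including Laplace and uniform (Theorem 4.1).

## 2 Problem setup

Patients have independent states $Z_i\in\mathbb R^n$ with density $\pi$. Contexts and rewards follow
$$X_{i,t}=g(Z_i+\sigma\eta_{i,t}),\qquad \mathbb E[R_{i,t}\mid Z_i,A_{i,t}=a]=\theta_a^\top Z_i .$$
The emission function $g:\mathbb R^n\to\mathbb R^d$ is continuous and injective. All coordinates of all $\eta_{i,t}$ are independent, independent of the states, and have density $p$. Balcıoğlu et al. take $p=\phi$, the standard normal density.

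Offline, there are $I$ equally weighted patients with states $z_1,\dots,z_I$. As in the original identifiability theorem, their records are unlimited, and the learner minimizes
$$\mathcal L_I(f,W,b)=-\frac1I\sum_{i=1}^I\mathbb E\log q\big(i\mid g(z_i+\sigma\eta)\big),\qquad q(i\mid x)\propto e^{W_i^\top f(x)+b_i},\tag{1}$$
over heads $(W,b)$ and measurable $f:\mathbb R^d\to\mathbb R^n$. We call $f$ *near-optimal* if, with some head, its loss is within $\sigma^4$ of the infimum. This includes every exact minimizer.

Online, the *context posterior greedy* algorithm (CPG) computes $\hat z_t=\frac1t\sum_{t'\le t}f(X_{t'})$ for a new patient. It plays the arm maximizing an affine reward model $\hat\theta_a^\top\hat z_t+\hat\theta_{0,a}$ chosen offline, breaking ties by a fixed order. We average the regret over the new patient $Z\sim\pi$:
$$\mathrm{Reg}_T=\sum_{t\le T}\mathbb E\big[\max_a\theta_a^\top Z-\theta_{A_t}^\top Z\big].$$

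> Our goal is to (i) find the limit of near-optimal feature extractors as $I\to\infty$ and then $\sigma\to0$, and (ii) determine what this limit costs in regret.

### 2.1 Additional related work

Identifiability proofs for softmax classifiers typically start from an exact fit of the true posterior (Hyvärinen & Morioka, 2016; Reizinger et al., 2025). Exact fit is exceptional for additive noise. The only location families that are one-parameter exponential families are the Gaussian and the log-gamma (Ferguson, 1962). That classical fact does not say where a misspecified optimum lies.

Zimmermann et al. (2021) observe empirically that contrastive learning often tolerates a mismatched noise model. Buchholz & Schölkopf (2024) prove robustness to misspecification of the mixing function. On the negative side, Nielsen et al. (2025) construct softmax models that are close in KL divergence but have dissimilar features. Zaliaduonis et al. (2026) study failures caused by a mismatch of supports. Closest in spirit, Klindt et al. (2026) show by spectral methods that an alignment objective with whitened features is linearly identifying, in their class of models, only for Gaussian latents. In our setting, Gaussian noise gives affine recovery for every population, and the distortion comes from an interaction between population and noise. We know of no earlier determination of the global optimum of (1) in this misspecified regime.

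Density-dependent magnification is familiar from Kohonen maps (Ritter & Schulten, 1986), with a different mechanism and exponent. Our proof borrows three standard ideas: dual certificates for low-rank problems (Candès & Recht, 2009), patching local affine approximations (Friesecke et al., 2002), and canonical paths (Diaconis & Stroock, 1991).

## 3 The limit of mean-contrastive learning

### 3.1 Assumptions on the data-generating process

**Assumption 3.1.**

(a) The population is a product, $\pi=\prod_j\pi_j$. Each $\pi_j$ is positive, smooth and has an exponential moment. The score $s_j=(\log\pi_j)'$ has bounded first, second and third derivatives.

(b) The noise density $p$ has mean $0$, variance $1$, third moment $0$ and fourth moment $3+\kappa$.

Since $p$ is a density, $\kappa>-2$. Define
$$\alpha=\frac{\kappa}{\kappa+2},\qquad h(y)=\Big(\int_0^{y_j}\pi_j(t)^\alpha\,dt\Big)_{j=1}^n.\tag{2}$$

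**How strong are the assumptions?** A product population is also assumed by Balcıoğlu et al. Part (a) covers the Gaussian population of their synthetic experiments. Part (b) covers all standardized symmetric noise with four moments. In this section we also require $p$ to be close to $\phi$. An example is $p=\phi+\epsilon\varphi''''$, for a smooth compactly supported bump $\varphi$ of integral one and small $\epsilon$. It has $\kappa=24\epsilon$.

### 3.2 Offline stage: The optimal features are warped

**Theorem 3.2 (Limit of the optimal feature extractor).** *For every $n$ there is $\epsilon_n\in(0,1/4)$ with the following property. Let Assumption 3.1 hold, with $p$ continuous and $|p/\phi-1|\le\epsilon_n$ everywhere. Fix a cube $\mathcal K=[-r_0,r_0]^n$. There are $C,\sigma_0>0$ such that, for each $\sigma\le\sigma_0$, almost surely for all large $I$, every near-optimal $f$ satisfies*
$$\operatorname{vol}(\mathcal B)+\int_{\mathcal K\setminus\mathcal B}\big|\Phi(f(g(y)))-h(y)\big|\,dy\le\sigma\log^C(1/\sigma)$$
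*for some invertible affine map $\Phi$ and some union $\mathcal B$ of disjoint cubes of side $\sigma$.*

The proof is in Appendix C. The objective is nonconvex, and $f$ may be discontinuous or oscillate at the scale of the noise. We exhibit a reference classifier with features $h$ and certify that every classifier with a comparable loss is close to it.

**Remark 1.** If $\kappa=0$, then $h$ is the identity, so affine recovery extends in the limit to an infinite-dimensional family of non-Gaussian noise laws. If $\kappa\ne0$, then $h$ is not affine on any cube on which $\pi$ is nonconstant. Positive kurtosis magnifies common states, and negative kurtosis magnifies rare ones. For a standard normal population, $h_j'(t)\propto e^{-\alpha t^2/2}$.

**Remark 2.** Fix a noise law as in the theorem with $\kappa\neq0$. Up to an affine map, *every* smooth coordinatewise map of $\mathcal K$ with positive derivatives occurs as the limit: take $\pi_j\propto(h_j')^{1/\alpha}$ on $[-r_0,r_0]$, with Gaussian tails. Recovery up to a coordinatewise increasing map followed by an affine map is thus the best limiting guarantee that holds for all populations.

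### 3.3 Online stage: Linear regret at vanishing noise

A monotone warp preserves the order within each coordinate, but it bends the boundaries between arms.

**Theorem 3.3.** *Let $n=2$, and let $p$ be as in Theorem 3.2 with $\kappa\ne0$. Take two arms, $\theta_1=(1,0)$ and $\theta_2=(0,1)$. There is a population satisfying Assumption 3.1(a), not depending on $\sigma$, with the following property. For every fixed $m$ and all small enough $\sigma$, almost surely for all large $I$, CPG with any near-optimal $f$ and any affine reward model has*
$$\mathrm{Reg}_T\ge T/10\qquad\text{for all }T\le\sigma^{-m}.$$
*On the same problem, CPG with $g^{-1}$ and the true reward model has $\mathrm{Reg}_T=O(\sigma^2\log(1+T))$.*

The proof is in Appendix D. The constant $1/10$ does not depend on how close $p$ is to Gaussian. The bound holds for every affine reward model, so a better regression step cannot repair it.

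## 4 Laplace and uniform noise

Far from the Gaussian, we can evaluate the objective on smooth feature extractors. Let $n=1$, $Y=Z+\sigma\eta$ and $s=(\log\pi)'$. For a continuum of patients, the excess loss of the features $v\circ g^{-1}$ with the best head is
$$\mathcal E_\sigma(v)=\inf_{W,b}\mathbb E\log\frac{\mathrm{post}(Z\mid Y)}{q(Z\mid Y)},\qquad q(z\mid y)\propto e^{W(z)v(y)+b(z)}.$$
Here $\mathrm{post}$ is the true posterior density, and $W,b$ range over locally bounded measurable functions for which $q$ is normalizable.

**Theorem 4.1.** *Let $n=1$ and let Assumption 3.1 hold with $s$ bounded. Suppose that $p$ is bounded below near $0$ and that $p(u)\le Ce^{-c|u|}$ for some $c,C>0$. Let $v'=e^\lambda$, with $\lambda',\lambda'',\lambda'''$ bounded. Then, uniformly over $v$ obeying fixed such bounds,*
$$\mathcal E_\sigma(v)=\mathrm{KL}(p\|\phi)+\frac{(\kappa+2)\sigma^2}{24}\,\mathbb E\Big[\big(\lambda'(Z)-\alpha s(Z)\big)^2-\alpha^2s(Z)^2\Big]+O(\sigma^3).$$

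The proof is in Appendix E. The leading term is the same for all features, which is why small noise does not remove the bias. The next term selects $v'\propto\pi^\alpha$. For $\kappa\neq0$ and small $\sigma$, this choice strictly beats the true inverse $g^{-1}$. Laplace noise has $\kappa=3$ and $\alpha=3/5$. Uniform noise has $\kappa=-6/5$ and $\alpha=-3/2$. The two alternatives tested by Balcıoğlu et al. therefore favor warps in opposite directions.

## 5 Conclusion

Among unskewed noise laws near the Gaussian, zero excess kurtosis is the exact condition for mean-contrastive learning to recover the latent state affinely in the small-noise limit. Otherwise the optimum follows a power of the population density, and greedy decisions can suffer linear regret.

The results have limits. The radius $\epsilon_n$ is small, and we give no bound on the required number of patients. For Laplace and uniform noise we do not exclude irregular features that beat all smooth ones. Skewed noise and non-product populations remain open. Finally, the lower bound concerns objective (1) and CPG. It does not cover other objectives, or algorithms that correct their estimates using online rewards.

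## A Notation

Since $g$ has a Borel left inverse, $f\circ g$ ranges over all measurable maps. We therefore take $g$ to be the identity.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\ell=\log^2(1/\sigma)$. Thus $\sigma\ell^C\to0$ and $e^{-c\ell}=O(\sigma^{10})$ for fixed $c,C>0$. Constants $C_n$ depend only on $n$. Constants $c,C$ may also depend on $p$, $\pi$ and $\mathcal K$. Throughout, $\sigma$ is small enough in terms of these data.

For a state $z$ and an observation $y$, put $u=(y-z)/\sigma$. Unmarked integrals over pairs use the measure $dz\,du=\sigma^{-n}dz\,dy$. The true joint density is $P=\pi(z)p(u)$, where $p$ and $\phi$ of a vector denote products over coordinates.

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$, $\psi(t)=e^t-1-t$ and $\psi_0(t)=\psi(-t)$. The function $\psi_0$ is convex, and
$$\mathrm{kl}(a,be^\delta)-\mathrm{kl}(a,b)=b\psi(\delta)-(a-b)\delta,\tag{3}$$
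$$\psi(t)\ge\psi_0(|t|)\ge\tfrac13\min(|t|,t^2),\tag{4}$$
$$|rt|\le\tfrac14\psi(t)+3r^2\quad\text{for }|r|\le\tfrac1{12}.\tag{5}$$
Inequality (5) follows from (4) by treating $|t|\ge1$ and $|t|\le1$ separately.

## B A reference classifier

Let $n=1$, and let $\lambda$ be $\Lambda$-Lipschitz with $\sigma\Lambda\le1/6$. Choose $v,w$ with $v'=e^\lambda$ and $w'=e^{-\lambda}$. Define
$$D(z,y)=\int_y^z\big(v(t)-v(y)\big)w'(t)\,dt=\sigma^2u^2\iint_{0\le a\le b\le1}e^{\lambda(z+\sigma ub)-\lambda(z+\sigma ua)}\,da\,db,$$
which is a quasi-deviance in the sense of Wedderburn (1974). Set
$$Q=\pi(z)\phi(0)\exp\Big(\frac{\lambda(y)-\lambda(z)}2-\frac{D(z,y)}{\sigma^2}\Big)=:\pi(z)\phi(u)e^{L}.$$
The first formula for $D$ shows that $\log Q$ equals $w(z)v(y)/\sigma^2$ plus a function of $z$ plus a function of $y$. Normalizing $Q$ in $z$ therefore gives a softmax classifier with features $v$.

**Tails.** With $\tau=\sigma\Lambda|u|$, the double integral lies between $\psi_0(\tau)/\tau^2\ge\frac13\min(1,1/\tau)$ and $e^\tau/2$. In particular $D/\sigma^2\ge2|u|-3$. Hence
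$$Q\le C\pi(z)e^{-|u|},\qquad |L|\le C(1+u^2)e^{\sigma\Lambda|u|}.\tag{6}$$

**Expansion.** Write $\gamma=\lambda'(z)$. If $\lambda',\lambda'',\lambda'''$ are bounded, Taylor's theorem gives
$$L=\sigma\gamma\Big(\frac u2-\frac{u^3}6\Big)+\sigma^2\Big(\frac{\gamma'u^2}4-\frac{(\gamma^2+2\gamma')u^4}{24}\Big)+O\big(\sigma^3(1+|u|)^5e^{C\sigma|u|}\big).\tag{7}$$
Recall that $\phi'''=(3u-u^3)\phi$. If $|u|\le2\ell$ and the derivatives of $\lambda$ between $z$ and $y$ are $O(\ell)$, the same expansion gives
$$Q=\pi(z)\Big(\phi+\frac{\sigma\gamma}6\phi'''\Big)+O(\sigma^2\ell^C)\,\pi(z)\phi(u).\tag{8}$$

**A fourth antiderivative.** Define
$$k_0(u)=\frac16\int_{-\infty}^u(u-t)^3(p-\phi)(t)\,dt .$$
The moments of $p-\phi$ of orders zero to three vanish, so $k_0$ is also minus the corresponding integral over $[u,\infty)$. We use the first form for $u\le0$ and the second for $u\ge0$.

- If $|p-\phi|\le\epsilon\phi$, then $\phi(|u|+t)\le\phi(u)e^{-t^2/2}$ for $t\ge0$ gives $|k_0^{(i)}|\le C_1\epsilon\phi$ for $i\le4$.
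- If $p\le Ce^{-c|u|}$, the same derivatives decay exponentially.

In both cases, integration by parts gives
$$k_0''''=p-\phi,\qquad\int k_0=\kappa/24.\tag{9}$$

## C Proof of Theorem 3.2

We first prove that a matrix of logits close to a nondegenerate one of the same rank can deviate only quadratically in normal directions.

**Lemma C.1.** *Let $\mu$ be a probability measure and let*
$$\delta(z,y)=W(z)^\top f(y)-U(z)^\top V(y)+b(z)+a(y),$$
*where $W,f,U,V$ take values in $\mathbb R^n$ and $W,b,U,V$ are bounded. Suppose there are mean-zero functions $\xi,\zeta$, bounded by $C_n$, with $\int\xi U^\top d\mu=\int\zeta V^\top d\mu=\mathrm{Id}$. Let $e=\iint|\delta|\,d\mu\,d\mu<\infty$. There is $e_0>0$, depending only on $n$, such that the following hold.*

*(a) If $e\le e_0$, then $\int|Af+c_1-V|\,d\mu\le C_ne$ for some invertible matrix $A$ and vector $c_1$.*

*(b) Call a bounded function $\varrho$ normal if $\int\varrho(z,y)\,(1,U(z))\,\mu(dz)=0$ for all $y$ and $\int\varrho(z,y)\,(1,V(y))\,\mu(dy)=0$ for all $z$. For every $e$ and every normal $\varrho$,*
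$$\Big|\iint\varrho\,\delta\,d\mu\,d\mu\Big|\le C_n\|\varrho\|_\infty\iint\psi(\delta)\,d\mu\,d\mu .$$

*Proof.* With $A=\int\xi W^\top d\mu$, we have
$$r_1(y):=\int\xi(z)\delta(z,y)\,\mu(dz)=Af(y)-V(y)+c_1,\qquad\int|r_1|\,d\mu\le C_ne.$$
The matrix $M=\int Af\zeta^\top d\mu=\mathrm{Id}+\int r_1\zeta^\top d\mu$ is within $1/2$ of the identity in operator norm when $e\le e_0$. Its columns lie in the range of $A$, so $A$ is invertible. This proves (a), and shows that $f$, and hence $a$, are integrable.

Still assuming $e\le e_0$, put $B=\int\zeta f^\top d\mu$. Then $M=AB^\top$, and
$$r_2(z):=\int\zeta(y)\delta(z,y)\,\mu(dy)=BW(z)-U(z)+c_2,\qquad\int|r_2|\,d\mu\le C_ne.$$
Consequently
$$W^\top f=(BW)^\top M^{-1}Af=(U-c_2+r_2)^\top M^{-1}(V-c_1+r_1).$$
A normal $\varrho$ annihilates every term of $\delta$ except $r_2^\top M^{-1}r_1$. The integral in (b) is therefore at most $C_n\|\varrho\|_\infty e^2$ in absolute value. For any $e$, it is also at most $\|\varrho\|_\infty e$. Finally, (4) and Jensen's inequality give $\min(e,e^2)\le3\psi_0(e)\le3\iint\psi(\delta)\,d\mu\,d\mu$. ∎

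We now prove the theorem. Write $\epsilon=\epsilon_n$, to be fixed in Step 5. Let
$$\Omega=\{|z|\le3\ell,\ |u|\le2\ell\},\qquad\Omega_0=\{|z|<\ell,\ |u|<\ell\}.$$
Set $\lambda_j=\alpha\log\pi_j$ on $[-4\ell,4\ell]$, extended continuously by constants. It is $O(\ell)$-Lipschitz. Construct $v_j,w_j,Q_j$ as in Appendix B, with $v_j=h_j$ on this interval, and let $Q=\prod_jQ_j$.

By (8), $Q=(1+O(\sigma\ell^C))\pi(z)\phi(u)$ on $\Omega$. By (6) and the exponential moment of $\pi$,
$$\int\mathrm{kl}(P,Q)=O(1),\qquad\int_{\Omega_0^c}\big(Q+\mathrm{kl}(P,Q)\big)=O(\sigma^{10}).\tag{10}$$

**Step 1: Comparing with the reference classifier.** Let $p_i(y)=p((y-z_i)/\sigma)$ and $\bar p=\sum_ip_i$. The loss (1) exceeds the Bayes loss by
$$\mathcal E_I(q)=\frac1I\sum_i\int\mathrm{kl}\big(p_i(y),\,\bar p(y)q(i\mid y)\big)\,\sigma^{-n}dy .$$
Replacing $\bar p$ in this expression by another positive function of $y$ can only increase it. Apply this to the admissible classifier $q(i\mid y)\propto Q(z_i,y)/\pi(z_i)$ and use the strong law of large numbers. Almost surely for large $I$, every near-optimal classifier then has
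$$\mathcal E_I(q)\le\int\mathrm{kl}(P,Q)+2\sigma^4.$$

Partition $\{|z|\le3\ell\}$ into finitely many small cubes. Divide each cube into pieces of equal $\pi$-mass, one for each patient it contains, and let $i(z)$ be the patient assigned to $z$. Almost surely for large $I$, each cube contains a patient and each piece has mass at most $(1+\sigma^4)/I$. Define
$$\tilde P=\pi(z)p_{i(z)}(y),\qquad\tilde Q=\pi(z)\bar p(y)q(i(z)\mid y),\qquad\delta=\log(\tilde Q/Q).$$
Then $\int_\Omega\mathrm{kl}(\tilde P,\tilde Q)\le(1+\sigma^4)\mathcal E_I(q)$. Because $p$ is continuous and positive, we can choose the cubes so small that $|\tilde P/P-1|\le\sigma^4$ on $\Omega$. Together with (10), this yields
$$\int_\Omega\mathrm{kl}(\tilde P,\tilde Q)\le\int_\Omega\mathrm{kl}(\tilde P,Q)+C\sigma^4.$$
Since $\tilde P$ and $Q$ are comparable on $\Omega$, both $Q|\delta|$ and $Qe^\delta$ are integrable there. By (3),
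$$\int_\Omega Q\psi(\delta)\le\int_\Omega(\tilde P-Q)\delta+C\sigma^4.\tag{11}$$

**Step 2: Local windows.** For $|x|\le2\ell$, let $\mu_x$ have density proportional to $e^{-\|z-x\|^2/\sigma^2}$ on $|z-x|\le\sigma\ell$. Write $\bar z=(z+y)/2$. The density $M_x$ of $\mu_x\otimes\mu_x$ with respect to $dz\,du$ is supported in $\Omega$. On its support it equals
$$\sigma^{-n}\phi(u)\,e^{-2\|\bar z-x\|^2/\sigma^2}$$
up to a factor between $1/C_n$ and $C_n$. On the same set, $\pi(x)/\pi(z)=1+O(\sigma\ell^2)$. Integrating over $x$ gives
$$\int_{|x|\le2\ell}\pi(x)M_x\,dx\le C_nQ\,\mathbf 1_\Omega.\tag{12}$$

On each window, $\delta$ has the form in Lemma C.1, with $W(z)=W_{i(z)}$ and
$$U_j(z)=e^{\lambda_j(x_j)}\frac{w_j(z_j)-w_j(x_j)}\sigma,\qquad V_j(y)=e^{-\lambda_j(x_j)}\frac{h_j(y_j)-h_j(x_j)}\sigma .$$
Each of these is within a factor two of the corresponding rescaled coordinate, $(z_j-x_j)/\sigma$ or $(y_j-x_j)/\sigma$. Since $\mu_x$ is a symmetric product measure, we may take $\xi_j=\operatorname{sign}(z_j-x_j)/\int|U_j|\,d\mu_x$, and define $\zeta_j$ likewise.

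**Step 3: The certificate in one coordinate.** Drop the index $j$ and consider
$$\mathcal D=\sigma^4\,\partial_z\big(\partial_z-\lambda'(z)\big)\,\partial_y\big(\partial_y+\lambda'(y)\big).$$
The factors in $z$ commute with those in $y$. We have $w''=-\lambda'w'$ and $h''=\lambda'h'$. So for compactly supported $k$, integration by parts shows that $\mathcal Dk$ is orthogonal to $1$ and $w$ in $z$, and to $1$ and $h$ in $y$.

In the coordinates $(z,u)$, we have $\sigma\partial_y=\partial_u$ and $\sigma\partial_z=\sigma\nabla-\partial_u$, where $\nabla$ differentiates in $z$ at fixed $u$. With $\gamma=\alpha s(z)$, it follows that on $\Omega$
$$\mathcal D=\partial_u^4+2\sigma(\gamma-\nabla)\partial_u^3+\text{terms with coefficients }O(\sigma^2\ell^C).$$
Define
$$k_1(u)=\int_{-\infty}^u\Big(2(1-\alpha)k_0-\frac\alpha6\phi\Big).$$
By (9), the integrand has total integral
$$\frac{(1-\alpha)\kappa-2\alpha}{12}=0 .$$
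This identity is what determines the exponent in (2). It makes $k_1$ decay at both ends, so that $|k_1^{(i)}|\le C(1+|u|)^3\phi$ for $i\le4$.

Put $k=\pi(z)\big(k_0(u)+\sigma s(z)k_1(u)\big)$. Using $\nabla\pi=s\pi$ and then (8), we obtain on $\Omega$, up to errors $O(\sigma^2\ell^C)\pi\phi$,
$$\mathcal Dk=\pi\big[k_0''''+\sigma s\,(k_1''''-2(1-\alpha)k_0''')\big]=\pi\Big[p-\phi-\frac{\sigma\gamma}6\phi'''\Big]=P-Q .$$
Moreover, for $a,b\le2$,
$$|(\sigma\partial_z)^a(\sigma\partial_y)^bk|\le(C_1\epsilon+\sigma\ell^C)\,\pi\phi.\tag{13}$$

**Step 4: Localizing the certificate.** Return to dimension $n$, and write $\mathcal D_j$ and $k_{[j]}$ for the objects of Step 3 in coordinate $j$. Let $P_j=\pi_j(z_j)p(u_j)$ and $H_j=\prod_{i<j}Q_i\prod_{i>j}P_i$, which does not depend on $(z_j,y_j)$. Telescoping the products gives, on $\Omega$,
$$P-Q=\sum_j(P_j-Q_j)H_j=\sum_j\mathcal D_j(k_{[j]}H_j)+O(\sigma^2\ell^C)Q.\tag{14}$$

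Fix a smooth probability density $\chi$ supported in $[-1,1]^n$. Let $\omega(u)$ be a smooth cutoff that equals one for $|u|\le\ell$, vanishes for $|u|\ge\ell+1$, and has derivatives up to order four bounded by $C_n$. Define
$$\rho_x=\sum_j\mathcal D_j\Big[\sigma^{-n}\chi\Big(\frac{\bar z-x}\sigma\Big)\omega(u)\,k_{[j]}H_j\Big],\qquad N=\int_{|x|\le2\ell}\rho_x\,dx .$$
These functions have three properties.

1. On $\Omega_0$, we have $N=\sum_j\mathcal D_j(k_{[j]}H_j)$.
2. The support of $\rho_x$ lies in that of $M_x$, and $|\bar z-x|\le\sigma$ on it. Hence (13) and the product rule give $|\rho_x|\le C_n\epsilon\,\pi(x)M_x$.
3. The ratio $\rho_x/M_x$ is normal in the sense of Lemma C.1. To see this, integrate the $j$th summand first in $z_j$. It annihilates $1$ and $U_j$ by Step 3, and every other $U_i$ is constant in $z_j$. The same argument applies in $y$.

Lemma C.1(b) and (12) now give
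$$|N|\le C_n\epsilon\,Q\mathbf 1_\Omega,\qquad\Big|\int N\delta\Big|\le C_n\epsilon\int_\Omega Q\psi(\delta).\tag{15}$$

**Step 5: Near-optimal logits are close to the reference.** Let $J=\tilde P-Q-N$. Then $|J|\le C_n\epsilon Q$ on $\Omega$. By (14), $|J|\le\sigma^2\ell^CQ$ on $\Omega_0$. Choose $\epsilon=\epsilon_n$ so that $C_n\epsilon\le1/12$ here and in (15).

Apply (5) with $r=J/Q$, and use (10) outside $\Omega_0$:
$$\int_\Omega|J\delta|\le\frac14\int_\Omega Q\psi(\delta)+\sigma^4\ell^C .$$
Substituting this and (15) into (11), and absorbing terms on the left, gives
$$\int_\Omega Q\psi(\delta)\le\sigma^4\ell^C.\tag{16}$$

**Step 6: From local to global affine maps.** Let $\mathcal G=\sigma\mathbb Z^n\cap[-r_0-1,r_0+1]^n$. The cells $B_x=x+\sigma[-\frac12,\frac12)^n$, for $x\in\mathcal G$, cover $\mathcal K$. Let $e_x=\iint|\delta|\,d\mu_x\,d\mu_x$. The formula for $M_x$ gives $\sigma^n\sum_{x\in\mathcal G}M_x\le CQ\mathbf 1_\Omega$. By (16), (4) and Jensen's inequality,
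$$\bar e:=\operatorname{avg}_{x\in\mathcal G}e_x\le\sigma^2\ell^C.$$

If $e_x\le e_0$, Lemma C.1(a) supplies an invertible affine map $\Phi_x$ with
$$\int|\Phi_xf-h|\,d\mu_x\le C\sigma e_x.\tag{17}$$
Let $x,x'$ be grid neighbors for which $e_x,e_{x'}$ are below a small constant. Write
$$S=\Phi_x\Phi_{x'}^{-1},\qquad S(\nu)=\nu+E(\nu-h(x))+\sigma t$$
for a matrix $E$ and a vector $t$. Then
$$E(h-h(x))+\sigma t=(\mathrm{Id}+E)(h-\Phi_{x'}f)+(\Phi_xf-h).$$
Average the norms of both sides over $B_x$.

- On $B_x$, the map $h$ is within $O(\sigma^2)$ of an affine map whose matrix and inverse matrix are bounded. So the left side is at least $c\sigma(|E|+|t|)$.
- Both $\mu_x$ and $\mu_{x'}$ dominate a constant multiple of the uniform law on $B_x$. So by (17) the right side is at most $C\sigma(e_x+(1+|E|)e_{x'})$.

Absorbing the term $|E|e_{x'}$ gives $|E|+|t|\le C(e_x+e_{x'})$. Viewed as an $(n+1)\times(n+1)$ matrix, $S$ is thus within $C(e_x+e_{x'})$ of the identity.

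Join $x_0$ to $x$ by the grid path that changes the coordinates one after another. Let $\Sigma(x_0,x)$ be the sum of the errors $e_{x'}$ over the vertices $x'$ of this path. If $\Sigma(x_0,x)$ is below a small constant $c_0$, multiplying the matrices along the path shows that $\Phi_{x_0}\Phi_x^{-1}$ is within $C\Sigma(x_0,x)$ of the identity. Together with (17), this gives
$$\operatorname{avg}_{B_x}|\Phi_{x_0}f-h|\le C\,\Sigma(x_0,x).$$

For independent uniform $x_0,x\in\mathcal G$, each of the $n$ legs of the path lies on a grid line through a uniformly distributed point. Each line has $O(1/\sigma)$ points, so $\mathbb E\Sigma\le C\bar e/\sigma\le\sigma\ell^C$. Fix $x_0$ with $\operatorname{avg}_x\Sigma(x_0,x)\le\sigma\ell^C$. Let $\mathcal B$ be the union of the cells with $\Sigma(x_0,x)>c_0$. Markov's inequality gives $\operatorname{vol}(\mathcal B)\le\sigma\ell^C$. In particular some cell remains, so $\Phi=\Phi_{x_0}$ is defined. Summing the last display over the remaining cells proves the theorem. ∎

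## D Proof of Theorem 3.3

**Step 1: The population.** Since $|\kappa|\le3\epsilon_2<1$, we have $0<|\alpha|<1$. Choose smooth positive densities $\nu_1,\nu_2$, proportional to a Gaussian outside a compact set, with
$$\int_1^2\nu_1^\alpha=2\int_2^6\nu_1^\alpha,\qquad\int_3^5\nu_2^\alpha=2\int_0^3\nu_2^\alpha .$$
This is possible because $\nu_j^\alpha$ can be prescribed on $[0,6]$ up to a constant factor.

Let $\pi_j=0.01\,\nu_j+0.99\,\beta_j$. Here $\beta_j$ is an equal mixture of three smooth bumps of radius $r$ and height $O(1/r)$, centered at $1,2,6$ for $j=1$ and at $0,3,5$ for $j=2$. As $r\to0$, the bumps change $h_j$ by $O(r+r^{1-\alpha})\to0$.

After an affine rescaling of each coordinate of $h$, the images of four states therefore converge as follows.

| State | Best arm | Gap | Limit of image |
|---|---|---|---|
| $(1,0)$ | 1 | 1 | $(0,0)$ |
| $(6,5)$ | 1 | 1 | $(3,3)$ |
| $(6,0)$ | 1 | 6 | $(3,0)$ |
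| $(2,3)$ | 2 | 1 | $(2,1)$ |

The fourth image is interior to the triangle formed by the first three. Choose discs $G_1,\dots,G_4$ around the four images, so small that $G_4$ lies in the convex hull of any three points taken one from each of $G_1,G_2,G_3$.

Let $S_k$ be the square of half-width $r$ around the $k$th state. Fix $r\le1/200$ so small that $h(S_k)$ lies in the interior of $G_k$. Each $S_k$ has probability at least $0.98/9$, and the gap on it is at least $0.99$.

**Step 2: CPG follows the warp.** Apply Theorem 3.2 with $\mathcal K=[-8,8]^2$, and write $Y_t=Z+\sigma\eta_t$. Let $\mathcal A$ be the event that $|Z|\le7$, that $Z$ is farther than $\sigma\ell$ from $\mathcal B$, and that $|\eta_t|\le\ell$ for all $t\le\sigma^{-m}$. Since $\mathcal B$ is a union of cubes of side $\sigma$,
$$\mathbb P(|Z|\le7,\ \mathcal A^c)\le C\ell^2\operatorname{vol}(\mathcal B)+C\sigma^{-m}e^{-\ell^2/2}=o(1).$$
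On $\mathcal A$, every $Y_t$ with $t\le\sigma^{-m}$ lies in $\mathcal K\setminus\mathcal B$, and $|h(Y_t)-h(Z)|\le C\sigma\ell$. The density of $Y_t$ is at most $\sup\pi$. Affine maps commute with averages, so Theorem 3.2 gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,|\Phi\hat z_t-h(Z)|\big]\le\sigma\ell^C\qquad\text{for all }t\le\sigma^{-m}.$$
Hence $\mathbb P(Z\in S_k,\ \Phi\hat z_t\in G_k)\ge0.98/9-o(1)$, uniformly in $t$ and $f$.

**Step 3: Every affine reward model errs.** CPG plays arm 1 exactly when $\Phi\hat z_t$ lies in a certain convex set, which is a half-plane, empty, or the whole plane. If this set meets $G_1$, $G_2$ and $G_3$, it contains $G_4$. So CPG plays the wrong arm on all of at least one disc. The regret in each round is at least $0.99\,(0.98/9-o(1))>1/10$.

**Step 4: The true model.** With $g^{-1}$ and the true reward model, a mistake in round $t$ requires the gap $|Z_1-Z_2|$ to be at most the absolute value of the error in its estimate. This error is independent of $Z$ and has second moment $2\sigma^2/t$. Since $Z_1-Z_2$ has a bounded density, the regret in round $t$ is $O(\sigma^2/t)$. Summing over $t$ completes the proof. ∎

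## E Proof of Theorem 4.1

Construct $Q$ from $\lambda$ as in Appendix B, and put $\Omega=\{|u|\le2\ell\}$. In this appendix, constants may also depend on the bounds on $\lambda',\lambda'',\lambda'''$. By (6), $\int_{\Omega^c}\mathrm{kl}(P,Q)=O(\sigma^{10})$.

**Step 1: The loss of the reference.** Write $\mathbb E_p$ and $\mathbb E_\phi$ for expectation over $z\sim\pi$ and $u\sim p$ or $u\sim\phi$. By definition,
$$\int\mathrm{kl}(P,Q)=\mathrm{KL}(p\|\phi)+(\mathbb E_\phi-\mathbb E_p)L+\mathbb E_\phi\psi(L).$$
The first three moments of $p$ and $\phi$ agree. So (7), with (6) for the tails, gives
$$(\mathbb E_\phi-\mathbb E_p)L=\frac{\kappa\sigma^2}{24}\mathbb E[\gamma^2+2\gamma']+O(\sigma^3),\qquad\mathbb E_\phi\psi(L)=\frac{\sigma^2}{12}\mathbb E\gamma^2+O(\sigma^3).$$
Integration by parts gives $\mathbb E\gamma'=-\mathbb E[\gamma s]$. After completing the square, $\int\mathrm{kl}(P,Q)$ equals the expression in the theorem.

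As in Step 1 of Appendix C, normalizing $Q$ only lowers the loss, so $\mathcal E_\sigma(v)\le\int\mathrm{kl}(P,Q)$. It remains to show that no head improves on this by more than $\sigma^4\ell^C$.

Take a head with finite excess loss. That loss equals $\int\mathrm{kl}(P,Qe^\delta)$ for a function of the form
$$\delta(z,y)=\tilde W(z)v(y)+\tilde b(z)+\tilde a(y),$$
with $\tilde W,\tilde b$ locally bounded.

**Step 2: Errors near the diagonal control all errors.** Fix $r>0$ such that $p$ is bounded below on $[-2r,2r]$. Partition the line into consecutive intervals $I_i$ of length $\sigma r$. Let $d_{ij}$ be the average of $|\delta|$ over $I_i\times I_j$.

For $z\in I_i$ and $z'\in I_{i\pm1}$, the difference $\delta(z,\cdot)-\delta(z',\cdot)$ is an affine function of $v$. Over distances $O(\sigma\ell)$, the derivative $v'$ changes by a bounded factor. For $|i-j|=O(\ell)$, the average modulus of this difference over $I_j$ is therefore at most $C\ell$ times its average modulus over $I_i$. Averaging over $z$ and $z'$ gives
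$$d_{ij}\le d_{i\pm1,j}+C\ell\,(d_{ii}+d_{i\pm1,i}).$$
Iterate this until the first index reaches $j$, and sum with weights $\pi$. These weights change by a bounded factor over distances $O(\sigma\ell)$, because $s$ is bounded. We obtain
$$\int_\Omega\pi|\delta|\le C\ell^3\int_{|u|\le2r}\pi|\delta|\le C\ell^3\int_\Omega Q|\delta|.\tag{18}$$
The middle integral is finite because the loss is finite and $P$ is comparable to $Q$ on $|u|\le2r$. In particular, $\tilde a$ is locally integrable.

**Step 3: A certificate for the head.** Let
$$\mathcal D'=-\sigma^3\partial_z\partial_y\big(\partial_y+\lambda'(y)\big),\qquad k=\pi(z)\Big(k_0'+\sigma(s-\gamma)k_0-\frac{\sigma\gamma}6\phi\Big),$$
with derivatives taken in the weak sense. In the coordinates $(z,u)$, we have $\mathcal D'=\partial_u^3+\sigma(\gamma-\nabla)\partial_u^2+O(\sigma^2\ell^C)$ on $\Omega$. Hence
$$\mathcal D'k=\pi\Big(p-\phi-\frac{\sigma\gamma}6\phi'''\Big)+O(\sigma^2\ell^C)\pi .$$
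Let $\omega$ be the cutoff from Appendix C. By (8), and by exponential decay for $|u|\ge\ell$,
$$J:=P-Q-\mathcal D'(\omega k)\quad\text{satisfies}\quad|J|\le\sigma^2\ell^C\pi\quad\text{on }\Omega .$$

The image under $\mathcal D'$ of a compactly supported function is orthogonal to $1$ and $v$ in $y$, and to $1$ in $z$. It is therefore orthogonal to $\delta$. A unit-scale partition of unity in $z$, with dominated convergence justified by (18), gives $\int\mathcal D'(\omega k)\,\delta=0$.

Finally, (3), (18) and (5) give
$$\int\mathrm{kl}(P,Qe^\delta)\ge\int_\Omega\mathrm{kl}(P,Q)+\int_\Omega Q\psi(\delta)-\sigma^2\ell^C\int_\Omega Q|\delta|\ge\int\mathrm{kl}(P,Q)-\sigma^4\ell^C .$$
Together with Step 1, this proves the theorem. ∎
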